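\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Em}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stratified Splitting for Monotone Systems\\ at the Optimal Query Rate $\eps^{-2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
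Stratified splitting estimates tail probabilities of weighted sums of independent bits to relative error $\eps$ with sample sizes proportional to $\eps^{-2}$. We determine how far the effort can be lowered by methods that use only the monotone recursive structure of the sum. Consider a recursion with $k$ monotone steps, driven by fair bits, whose steps and their inverses can be queried. We prove that the randomized query complexity of estimating $s$ tail probabilities, each at least $2^{-n}$ with $n\le k$, is of order $s^{1/3}(k^2n/\eps)^{2/3}$ whenever $2^{-k/8}\le\eps\le 2^{-12}/(s\,k^{1/4}n^{1/2})$. The lower bound holds for all adaptive algorithms. It is attained by an unbiased stratified splitting estimator whose strata come from a pilot run of the dual recursion. As a consequence, knapsack solutions can be counted approximately, for arbitrary positive weights, in expected $\widetilde\cO(k^{5/2}+k^2\eps^{-2/3})$ arithmetic operations. To our knowledge, this is the first fully polynomial scheme for that problem whose cost is sublinear in $1/\eps$.
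\end{abstract}

\section{Introduction}

We study the estimation of tail probabilities of the form
\begin{equation}\label{eq.system}
z=\Pm(S_k\le\gamma),\qquad S_0=0,\qquad S_t=\phi_t(S_{t-1},X_t)\quad\text{for } t=1,\ldots,k,
\end{equation}
where $X_1,\ldots,X_k$ are independent fair bits and each $\phi_t$ is nondecreasing in its first argument. The probability may be exponentially small in $k$, and we want it to relative error $\eps$.

Recursions of this kind describe queues, storage levels and accumulated losses. The basic example is $\phi_t(a,x)=a+w_tx$, which Vaisman, Salomone and Kroese \cite{VSK} call the \emph{weighted component model}. Here $2^kz$ is the number of solutions of a knapsack inequality. In \cite{VSK}, the Stratified Splitting algorithm (SSA) is combined with the Markov chain of \cite{MS} to give a fully polynomial randomized approximation scheme (FPRAS) for $z$, and a second scheme is given for $\Em[S_k\mid S_k\le\gamma]$. Both assume that the ratio of the largest weight to the smallest is polynomial in $k$, and both use sample sizes proportional to $\eps^{-2}$. The same paper observes that one splitting run can serve several thresholds.

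Faster schemes for knapsack counting are known. Dynamic programming gives an FPRAS of cost $\widetilde\cO(k^{5/2}+k^2\eps^{-2})$ \cite{Dyer} and deterministic schemes of cost $\widetilde\cO(k^3\eps^{-1})$ \cite{GKM,SVV} and $\widetilde\cO(k^{2.4}\eps^{-1.4})$ \cite{JPSdet}, where $\widetilde\cO$ hides powers of $\ln(k/\eps)$. The randomized cost was reduced to $\widetilde\cO(k^{3/2}\eps^{-2})$ in \cite{FJ} and to $\widetilde\cO(k\eps^{-2})$ in \cite{JPS}. Most recently, Chen, Ma, Mao and Zhang \cite{CMMZ} obtained $\cO(k+\eps^{-1-\beta})$ for every fixed $\beta>0$. In all of these bounds the exponent of $1/\eps$ is at least one.

In this paper we find the optimal exponent for \eqref{eq.system}, with cost measured by the number of evaluations of the maps $\phi_t$ and their inverses. For $s$ thresholds whose probabilities are at least $2^{-n}$, where $n\le k$, we show that
\begin{equation}\label{eq.rate}
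\Theta\Big(s^{1/3}\,\big(k^2n/\eps\big)^{2/3}\Big)
\end{equation}
evaluations are necessary and sufficient, provided that $2^{-k/8}\le\eps\le2^{-12}/(s\,k^{1/4}n^{1/2})$. No smoothness or mixing assumption is made. For deterministic algorithms and $2^{-k/8}\le\eps\le1/(128k)$, the answer is $k^2n/\eps$, up to a factor of order $\ln^2k$. The upper bound in \eqref{eq.rate} gives the exponent $2/3$ for both problems of the weighted component model, with no condition on the ratio of the weights. This improves on \cite{CMMZ} when $\eps\le k^{-c}$ for a fixed $c>6$, while their scheme remains faster at moderate accuracy. The lower bounds concern the whole class \eqref{eq.system}. They do not cover algorithms that exploit the additive form of the weighted component model.

The exponent $2/3$ has a classical source. Novak \cite{Novak} showed that $N$ adaptive random evaluations integrate a bounded monotone function of one variable with error of order $N^{-3/2}$, and that this is optimal. The deterministic order is $N^{-1}$ \cite{Kiefer}. If \eqref{eq.system} is cut at some time $t$, then $z$ becomes such an integral, but evaluating the integrand is itself a counting problem of the kind we set out to solve. Our contributions are to reach Novak's rate without access to that integrand, to do so in relative error, and to determine the joint dependence on $k$, $n$, $s$ and $\eps$.

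The algorithm is assembled from familiar parts. Monotone recursions driven by bits are the monotone branching programs of \cite{MZ,GKM}, and running them backwards is Siegmund's duality \cite{Siegmund}. Geometric grids of probabilities appear in \cite{GKM,SVV}, and Dyer \cite{Dyer} used random rounding and backward sampling from a table. Generating all children of each particle and then resampling follows \cite{FC}. Merging weighted particles within bins is the weighted ensemble method \cite{HK}, whose bins can be tuned with a coarse model \cite{AZ}. Sorting particles before stratifying goes back at least to \cite{Kitagawa}. In one dimension it gives resampling variance $\cO(N^{-2})$ for Lipschitz integrands on a bounded range \cite{LWDL}; see \cite{LLT} for the related array-RQMC method. With our choice of strata, the variance of the final estimate of a rare event decays as the cube of the number of particles.

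Section~\ref{sec.alg} describes the algorithm and bounds its variance. Section~\ref{sec.complexity} states the upper and lower complexity bounds. We return to the weighted component model in Section~\ref{sec.wcm} and list open questions in Section~\ref{sec.discussion}. The longer proofs are collected in the appendix.

\section{Dual stratified splitting algorithm}\label{sec.alg}

\subsection{Monotone framework}

A \emph{monotone system} with $k$ components is a recursion \eqref{eq.system} in which each $\phi_t(\cdot,x):\R\to\R$ is nondecreasing and left-continuous. Its \emph{dual maps} are
\[
\psi_t(b,x)=\sup\{a\in\R:\phi_t(a,x)\le b\},\qquad b\in[-\infty,\infty],
\]
with $\sup\emptyset=-\infty$. Thus $\psi_t(\pm\infty,x)=\pm\infty$, and for real $a$,
\begin{equation}\label{eq.dual}
\phi_t(a,x)\le b\iff a\le\psi_t(b,x).
\end{equation}
A \emph{query} is one evaluation of some $\phi_t$ or $\psi_t$. For example, computing $S_k$ for a given configuration takes $k$ queries.

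Fix an integer $1\le n\le k$ and thresholds $\gamma_1,\ldots,\gamma_s$, and write $z_v=\Pm(S_k\le\gamma_v)$. We are interested in the case $z_v\ge2^{-n}$, so $n$ plays the role of the number of levels in the SSA. Put
\[
\theta=2^{-n},\qquad H_t(b)=\theta+\Pm(S_t\le b),\qquad (\cA_tH)(b)=\frac12\sum_{x\in\{0,1\}}H(\psi_t(b,x)).
\]
The constant $\theta$ saves us from resolving probabilities far below $2^{-n}$. By \eqref{eq.dual}, we have $H_t=\cA_tH_{t-1}$.

A \emph{population} is a step function $H(b)=c+\sum_i\omega_i\Ind\{a_i\le b\}$ with $c>0$ and finitely many \emph{particles}, which have positions $a_1<a_2<\cdots$ and masses $\omega_i>0$. The function $H_0$ is a population with one particle. By \eqref{eq.dual}, applying $\cA_t$ amounts to \emph{splitting}: particle $i$ is replaced by two particles of mass $\omega_i/2$ at $\phi_t(a_i,0)$ and $\phi_t(a_i,1)$, and particles at the same position are combined. This takes two queries per particle.

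\subsection{The DSSA set-up}

Splitting can double the population at every step. To keep it small, we cut it into strata and retain one random particle from each. The error from a stratum is at most its mass times the oscillation, across the stratum, of the probability of ending below the threshold. The masses are known. To make the oscillations small as well, we use a pilot run.

The pilot run, Algorithm~\ref{alg.pilot}, builds rough versions of $H_1,\ldots,H_k$ and uses them to draw paths of the dual recursion. The values of these paths at time $t$ serve as the \emph{levels} at time $t$. A single path therefore supplies a level for every step.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A monotone system, thresholds $\gamma_1,\ldots,\gamma_s$, and integers $n$ and $N$.}
\Output{Sets of levels $\cB_1,\ldots,\cB_k$.}
Set $\widetilde H_0\leftarrow H_0$, $\eta\leftarrow k^{-1/2}$, and $\cB_t\leftarrow\emptyset$ for all $t$.\;
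\For{$t=1$ \KwTo $k$}{
Draw $U_t$ uniformly from $[0,1]$.\;
Obtain $\ln\widetilde H_t$ by rounding each value of $\ln(\cA_t\widetilde H_{t-1})$ to the nearest point of $\eta(U_t+\Z)$.\;
}
\For{$v=1$ \KwTo $s$, and $N$ times independently for each $v$,}{
Set $b\leftarrow\gamma_v$.\;
\For{$t=k,k-1,\ldots,1$}{
Add $b$ to $\cB_t$.\;
Draw $x_t\in\{0,1\}$ with probability proportional to $\widetilde H_{t-1}(\psi_t(b,x_t))$, and set $b\leftarrow\psi_t(b,x_t)$.\;
}
}
\caption{Pilot run}\label{alg.pilot}
\end{algorithm}

Let $H$ be a population at time $t$ and let $I$ be a run of consecutive particles, with extreme positions $a_I^-\le a_I^+$ and total mass $\omega_I$. Given an integer $m\ge1$, call $I$ \emph{admissible} if it consists of one particle, or if
\begin{equation}\label{eq.admissible}
\text{(i)}\quad \omega_I\le \frac1m\lim_{b\uparrow a_I^-}H(b)
\qquad\text{and}\qquad
\text{(ii)}\quad \cB_t\cap[a_I^-,a_I^+)=\emptyset .
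\end{equation}
The dual stratified splitting algorithm (DSSA) is Algorithm~\ref{alg.main}.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The input of Algorithm~\ref{alg.pilot} and an integer $m$.}
\Output{Estimators $\widehat Z_1,\ldots,\widehat Z_s$ of $z_1,\ldots,z_s$.}
Run Algorithm~\ref{alg.pilot}, and set $\widehat H_0\leftarrow H_0$.\;
\For{$t=1$ \KwTo $k$}{
Split: $\overline H_t\leftarrow\cA_t\widehat H_{t-1}$.\;
Scan the particles of $\overline H_t$ from left to right, starting a new stratum whenever the next particle would make the current one inadmissible.\;
Independently in each stratum $I$, choose one particle with probability proportional to its mass, give it mass $\omega_I$, and delete the others. Call the result $\widehat H_t$.\;
}
\KwRet $\widehat Z_v=\widehat H_k(\gamma_v)-\theta$ for $v=1,\ldots,s$.
\caption{DSSA}\label{alg.main}
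\end{algorithm}

\begin{theorem}[Unbiasedness and variance]\label{thm.variance}
Let $m\ge\sqrt k$ and $N\ge1$. For every monotone system and every $v$,
\[
\Em\big[\widehat Z_v\big]=z_v\qquad\text{and}\qquad \Var\big(\widehat Z_v\big)\le\frac{4k\,(z_v+2^{-n})^2}{m^2N}.
\]
The expected number of queries, including the pilot run, is $\cO(k(mn+sN))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.variance}.
\end{proof}

Two points of implementation deserve comment.

\smallskip
\emph{Running time.} Splitting produces two sorted lists, which are merged in linear time. The only other work that is not linear is to sort each $\cB_t$ and to search the tables $\widetilde H_t$, whose sizes are polynomial in $k$. Hence the expected number of arithmetic operations exceeds the query bound by a factor $\cO(\ln(2ksN))$. Here a logarithm, an exponential, a rounding and a uniform variate each count as one operation.

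\smallskip
\emph{Exact arithmetic.} The pilot run may instead round each value of $\cA_t\widetilde H_{t-1}$ up to $\lceil\log_2k\rceil+4$ significant binary digits. Each rounding then changes the logarithm by at most $1/(8k)$. So inequality \eqref{eq.mgf} below, which is all that the variance bound needs from the rounding, still holds. The tables now cost $\cO(k^2n)$ queries, and all masses in both algorithms are dyadic rationals with $\cO(k)$ bits.

\section{Complexity}\label{sec.complexity}

We first say what an algorithm is required to do.

\begin{definition}
A random variable $\widehat Z$ is an \emph{$(\eps,\delta)$-approximation} to $z$ if $\Pm(|\widehat Z-z|\le\eps z)\ge1-\delta$. For $0<\eps\le1/2$, consider randomized adaptive algorithms that return an $(\eps,1/4)$-approximation to each of $z_1,\ldots,z_s$, for every monotone system with $k$ components and all thresholds with $\min_vz_v\ge2^{-n}$. Let $Q(k,n,s,\eps)$ be the infimum, over these algorithms, of the worst-case expected number of queries on such inputs.
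\end{definition}

As usual, the median of $\cO(\ln(1/\delta))$ independent runs lowers the failure probability from $1/4$ to $\delta$.

\begin{theorem}[Complexity of the DSSA]\label{thm.upper}
For $1\le n\le k$, $s\ge1$ and $0<\eps\le1/2$,
\[
Q(k,n,s,\eps)=\cO\Big(k^{3/2}n+ks+s^{1/3}\big(k^2n/\eps\big)^{2/3}\Big).
\]
\end{theorem}
\begin{proof}
Take
\[
m=\Big\lceil\max\Big\{\sqrt k,\ \Big(\frac{sk}{n\eps^2}\Big)^{1/3}\Big\}\Big\rceil,\qquad N=\Big\lceil\frac{64k}{m^2\eps^2}\Big\rceil .
\]
Since $z_v\ge2^{-n}$, Theorem~\ref{thm.variance} gives $\Var(\widehat Z_v)\le\eps^2z_v^2/4$, and Chebyshev's inequality applies. Finally, $mn+sN=\cO(n\sqrt k+s+(skn^2/\eps^2)^{1/3})$.
\end{proof}

Our main result is that the last term in Theorem~\ref{thm.upper} is necessary.

\begin{theorem}[Lower bound]\label{thm.lower}
There is an absolute constant $c>0$ with the following property. If $1\le n\le k$, $s\ge1$ and
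\begin{equation}\label{eq.range}
2^{-k/8}\le\eps\le\frac{2^{-12}}{s\,k^{1/4}n^{1/2}},
\end{equation}
then $Q(k,n,s,\eps)\ge c\,s^{1/3}(k^2n/\eps)^{2/3}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.lower}.
\end{proof}

Under \eqref{eq.range} we have $s^{1/3}(k^2n/\eps)^{2/3}\ge sk^{3/2}n$, so Theorems~\ref{thm.upper} and~\ref{thm.lower} together prove \eqref{eq.rate}. In particular, serving $s$ thresholds in one run raises the optimal cost by a factor of order $s^{1/3}$. Taking $\eps=2^{-k/8}$ and $s=1$ shows that no bound of the form $\mathrm{poly}(k)\,\eps^{-\beta}$ holds with $\beta<2/3$.

Neither side of \eqref{eq.range} can be dropped. On one side, $2^{k+1}$ queries determine the law of $S_k$ exactly. On the other, for $n=s=1$ crude Monte Carlo uses $\cO(k\eps^{-2})$ queries, which is below \eqref{eq.rate} once $\eps k^{1/4}$ is large.

An exponent below one requires randomness.

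\begin{theorem}[Deterministic algorithms]\label{thm.det}
There is an absolute constant $c>0$ with the following property. Let $1\le n\le k$ and $2^{-k/8}\le\eps\le1/(128k)$. A deterministic algorithm that computes $z$ to relative error $\eps$, for all monotone systems with $k$ components and all thresholds with $z\ge2^{-n}$, makes at least $c\,k^2n/(\eps\ln^2k)$ queries in the worst case.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.det}.
\end{proof}

Conversely, run the first loop of Algorithm~\ref{alg.pilot} with $U_t=0$ and $\eta=\eps/(4k)$. Then $|\ln\widetilde H_k-\ln H_k|\le\eps/8$, so $\cO(k^2n/\eps)$ queries give relative error $\eps$ at all thresholds with $z\ge2^{-n}$. This is essentially the dynamic program of \cite{GKM,SVV}. In the range of Theorem~\ref{thm.det}, it is therefore optimal among deterministic query algorithms up to a factor $\cO(\ln^2k)$.

\section{A faster FPRAS for the weighted component model}\label{sec.wcm}

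Let $w_1,\ldots,w_k$ be positive weights, let $S=\sum_iw_iX_i$, and let $\gamma\ge0$. Two problems are posed for this model in \cite{VSK}.
\begin{enumerate}
\item \emph{Tail probability.} Estimate $\Pm(S\le\gamma)$.
\item \emph{Conditional expectation.} Estimate $\Em[S\mid S\le\gamma]$.
\end{enumerate}

\begin{proposition}\label{prop.wcm}
Let $0<\eps\le1/2$ and $0<\delta\le1/4$. For arbitrary positive weights, an $(\eps,\delta)$-approximation to either quantity can be computed in expected
\[
\widetilde\cO\big(k^{5/2}+k^2\eps^{-2/3}\big)\,\ln(1/\delta)
\]
arithmetic operations.
\end{proposition}

For integer data, the exact version described in Section~\ref{sec.alg} has expected bit complexity $\eps^{-2/3}\ln(1/\delta)$ times a polynomial in the input length and $\ln(1/\eps)$.

We will write the conditional expectation in terms of differences of tail probabilities. The next lemma limits the cancellation.

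\begin{lemma}\label{lem.mean}
If $w_i\le\gamma/2$ for all $i$ and $\sum_iw_i>\gamma$, then $\Em[S\mid S\le\gamma]\ge\gamma/16$.
\end{lemma}
\begin{proof}
Some set of components has total weight in $(\gamma/4,\gamma/2]$: take one weight above $\gamma/4$ if there is one, and otherwise add weights until their sum exceeds $\gamma/4$. Flipping the bits in this set maps $\{S\le\gamma/8\}$ injectively into $\{\gamma/8<S\le\gamma\}$. Hence $\Pm(S>\gamma/8\mid S\le\gamma)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.wcm} (tail probability)]
Take $\phi_t(a,x)=a+w_tx$, so that $\psi_t(b,x)=b-w_tx$. The zero configuration gives $\Pm(S\le\gamma)\ge2^{-k}$. Run the DSSA with $n=k$, $s=1$ and the parameters from the proof of Theorem~\ref{thm.upper}, and take a median of independent runs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.wcm} (conditional expectation)]
Deleting weights above $\gamma$ does not change the answer, and if no weight remains the answer is zero. Call a remaining weight \emph{large} if it exceeds $\gamma/2$. Let $r$ be the number of large weights and let $S'$ be the contribution of the other components to $S$. If $r\ge1$, pad the list of large weights with copies of $2\gamma$ until its length $r'<2r$ is a power of two, and let $V$ be an independent uniform element of the list. Write $e(R)=\Em[R\,\Ind\{R\le\gamma\}]$. On $\{S\le\gamma\}$ at most one large component is on, so
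\[
2^r e(S)=e(S')+r'\,e(V+S'),
\]
where the last term is absent if $r=0$.

If the weights in $S'$ sum to at most $\gamma$, then $e(S')$ is half of that sum. In every other case, the variable $R\in\{S',V+S'\}$ satisfies $e(R)\ge\gamma\,\Pm(R\le\gamma)/16$, by Lemma~\ref{lem.mean} or because $V>\gamma/2$.

Let $\eps'=\eps/100$, let $J$ be the least power of two with $J\ge1/\eps'$, and let $U$ be independent and uniform on $\{0,1/J,\ldots,1-1/J\}$. For $0\le a\le\gamma$, the probability $\Pm(a+\gamma U\le\gamma)$ is within $1/J$ of $1-a/\gamma$. Therefore
\[
\Big|\,e(R)-\gamma\big(\Pm(R\le\gamma)-\Pm(R+\gamma U\le\gamma)\big)\Big|\le\eps'\gamma\,\Pm(R\le\gamma).
\]
Estimates of these two probabilities with relative error $\eps'$ thus give $e(R)$ with error at most $3\eps'\gamma\,\Pm(R\le\gamma)\le48\eps'e(R)$.

Both probabilities are positive, and both belong to monotone systems with $k+\cO(\ln(k/\eps))$ components. Indeed, $\gamma U$ is a weighted sum of $\log_2J$ bits. To produce $V$, apply $a\mapsto2a+x$ for $\log_2r'$ steps and then look up the resulting index in the sorted list; the dual of the lookup is a binary search. So each probability can be estimated as in the first part. Dividing the estimate of $e(S)$ by an estimate of $\Pm(S\le\gamma)$ with relative error $\eps'$ gives relative error at most $\eps$. At most five probabilities are used, and we allow each a failure probability of $\delta/5$.
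\end{proof}

\begin{remark}[Algorithms that read the weights]
Theorem~\ref{thm.lower} does not apply to such algorithms, but a standard reduction limits them conditionally. With $\eps=2^{-k-2}$ an FPRAS counts exactly, and two exact counts decide Subset Sum. Cost $\eps^{-\beta}$ times a polynomial in the input length would thus solve Subset Sum in randomized time $2^{\beta k}$, up to polynomial factors. The exponent $1/2$ of \cite{HS} for that problem was lowered only in 2026, and only slightly; see \cite{LY,OpenAI}.
\end{remark}

\section{Discussion}\label{sec.discussion}

For monotone systems, stratified splitting can lower the exponent of $1/\eps$ from $2$ to $2/3$. In the range \eqref{eq.range}, no query algorithm improves on the DSSA by more than a constant factor in the worst case. We have not optimized the constants, and we report no numerical experiments.

Several questions remain. We do not know whether the term $k^{3/2}n$ in Theorem~\ref{thm.upper} is needed for very rare events at low accuracy, or whether the factor $\ln^2k$ in Theorem~\ref{thm.det} can be removed. For the weighted component model itself, an exponent below $2/3$ is not excluded. Theorem~\ref{thm.lower} shows that it would have to rest on more than the monotone recursive structure of the sum.

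\appendix
\section{Technical arguments}

\subsection{Proof of Theorem~\ref{thm.variance}}\label{app.variance}

There are three steps.
\begin{enumerate}
\item Lemma~\ref{lem.size} bounds the sizes of the populations, and hence the cost.
\item Lemma~\ref{lem.gaps} shows that the pilot levels leave only small gaps.
\item A martingale decomposition turns this into the variance bound.
\end{enumerate}

\begin{lemma}\label{lem.size}
For $1\le t\le k$, the population $\widetilde H_t$ has at most $(n+1)\sqrt k$ particles in expectation, and never more than $(n+1)\sqrt k+k$. The population $\widehat H_t$ has at most $2m(n+1)+sN+1$ particles.
\end{lemma}
\begin{proof}
Every jump of $\ln\widetilde H_t$ is at least $\eta$, so there are at most $\eta^{-1}\ln(\widetilde H_t(\infty)/\widetilde H_t(-\infty))$ particles. Splitting preserves the values at $\pm\infty$. Rounding changes the logarithm of each by a centered amount of size at most $\eta/2$. Initially the logarithm of their ratio is $\ln(1+2^n)\le n+1$, and the first two claims follow.

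Number the strata at time $t$ as $1,\ldots,J$. Let $V_j$ be $\theta$ plus the mass of the first $j-1$ strata, so that $V_1=\theta$ and $V_{J+1}=1+\theta$. Each stratum $j<J$ was closed because the next particle violated (i) or (ii) in \eqref{eq.admissible}. If it violated (ii), a level lies in the half-open interval from the last particle of stratum $j$ to the first particle of stratum $j+1$. These intervals are disjoint, so this happens at most $sN$ times. If it violated (i), then $\log_2(V_{j+2}/V_j)>\log_2(1+1/m)\ge1/m$. Since $\sum_{j<J}\log_2(V_{j+2}/V_j)\le2(n+1)$, this happens at most $2m(n+1)$ times.
\end{proof}

Each pilot path takes $2k$ queries. As $m\ge\sqrt k$, Lemma~\ref{lem.size} gives the stated cost.

Now fix $v$ and write $\gamma=\gamma_v$ and $z=z_v$. For $\bx\in\{0,1\}^k$ define the dual path by $b_k(\bx)=\gamma$ and $b_{t-1}(\bx)=\psi_t(b_t(\bx),x_t)$. Let $G_t(b)=\Pm(b_t(\bX)=b)$ for uniform $\bX$. This law has finite support. Since $b_t(\bx)$ depends only on $x_{t+1},\ldots,x_k$, every function $H$ satisfies
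\begin{equation}\label{eq.adjoint}
\sum_bG_t(b)\,(\cA_tH)(b)=\sum_bG_{t-1}(b)\,H(b).
\end{equation}
The average of $H_0(b_0(\bx))$ over $x_1,\ldots,x_t$ is $H_t(b_t(\bx))$. Hence
\[
\nu(\bx)=\frac{2^{-k}H_0(b_0(\bx))}{\theta+z}\qquad\text{and}\qquad\nu_t(b)=\frac{G_t(b)H_t(b)}{\theta+z}
\]
are probability distributions, and $\nu_t$ is the law of $b_t$ under $\nu$.

\begin{lemma}\label{lem.gaps}
Let $E_t(b,b')$ be the event that $\cB_t$ misses the closed interval with endpoints $b$ and $b'$. Then, for $1\le t\le k$,
\[
\sum_{b,b'}\nu_t(b)\,\nu_t(b')\,\Pm\big(E_t(b,b')\big)\le\frac{12}N.
\]
\end{lemma}
\begin{proof}
Let $\xi_t(\bx)$ be the value of $\ln\widetilde H_t-\ln(\cA_t\widetilde H_{t-1})$ at $b_t(\bx)$, and let $\Xi(\bx)=\sum_t\xi_t(\bx)$. For fixed $\bx$, and given $U_1,\ldots,U_{t-1}$, the error $\xi_t(\bx)$ is uniform on $[-\eta/2,\eta/2]$. From $\sinh(y)/y\le e^{y^2/6}$ and $k\eta^2=1$ we get $\Em\,e^{\lambda\Xi(\bx)}\le e^{\lambda^2/24}$ for real $\lambda$. By the Cauchy--Schwarz inequality,
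\begin{equation}\label{eq.mgf}
\Em\,e^{2\Xi(\bx)-2\Xi(\by)}\le2\qquad\text{for all }\bx,\by .
\end{equation}

Given the tables, the bits of a pilot path started at $\gamma$ have the law
\[
q(\bx)=\prod_{t=1}^k\frac{\widetilde H_{t-1}(b_{t-1}(\bx))}{2\,(\cA_t\widetilde H_{t-1})(b_t(\bx))}
=\frac{2^{-k}H_0(b_0(\bx))\,e^{\Xi(\bx)}}{\widetilde H_k(\gamma)},
\]
which is proportional to $\nu(\bx)e^{\Xi(\bx)}$. For a fixed nonempty $F\subseteq\{0,1\}^k$, Jensen's inequality gives
\[
\Big(\frac{\nu(F)}{q(F)}\Big)^2
=\bigg(\frac{\sum_\bx\nu(\bx)e^{\Xi(\bx)}}{\sum_\by\nu(\by\mid F)e^{\Xi(\by)}}\bigg)^2
\le\sum_{\bx,\by}\nu(\bx)\,\nu(\by\mid F)\,e^{2\Xi(\bx)-2\Xi(\by)}.
\]
By \eqref{eq.mgf}, the left side has expectation at most $2$. So the probability that all $N$ paths started at $\gamma$ miss $F$ is
\[
\Em\big[(1-q(F))^N\big]\le\Em\Big[\Big(1+\frac{Nq(F)}2\Big)^{-2}\Big]
\le\frac{\Em\big[\max\{1,\nu(F)/q(F)\}^2\big]}{(1+N\nu(F)/2)^2}\le\frac3{(1+N\nu(F)/2)^2}.
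\]

Apply this to the set of $\bx$ for which $b_t(\bx)$ lies in the closed interval with endpoints $b$ and $b'$. If $b$ and $b'$ are the quantiles of $\nu_t$ of orders $u$ and $u'$, that interval has $\nu_t$-mass at least $|u-u'|$. The sum in the lemma is therefore at most
\[
\int_0^1\!\!\int_0^1\frac{3\,\mathrm du\,\mathrm du'}{(1+N|u-u'|/2)^2}\le\frac{12}N.\qedhere
\]
\end{proof}

For the last step, let $\Em_t$ denote expectation given the pilot run and the main run up to $\overline H_t$. Put $D_t=\widehat H_t-\overline H_t$. We have $D_t(b)=0$ unless $b\in[a_I^-,a_I^+)$ for some stratum $I$, which then has at least two particles. In that case $D_t(b)$ is $\omega_I$ times a centered Bernoulli variable, and $\omega_I\le\overline H_t(b)/m$ by (i). Different strata are resampled independently, and if $b,b'\in[a_I^-,a_I^+)$ then $E_t(b,b')$ occurs, by (ii). Thus
\begin{equation}\label{eq.cov}
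\Em_t[D_t(b)]=0,\qquad \Em_t[D_t(b)D_t(b')]\le\frac{\overline H_t(b)\,\overline H_t(b')}{4m^2}\,\Ind\{E_t(b,b')\}.
\end{equation}

Let $\|\cdot\|$ be the $L^2$ norm conditional on the pilot run. Taking $b=b'$ in \eqref{eq.cov} gives $\|\widehat H_t(b)\|^2\le(1+1/(4m^2))\|\overline H_t(b)\|^2$. The triangle inequality gives $\|\overline H_t(b)\|\le\frac12\sum_x\|\widehat H_{t-1}(\psi_t(b,x))\|$. By induction, and since $m^2\ge k$,
\begin{equation}\label{eq.second}
\|\overline H_t(b)\|\le\Big(1+\frac1{4m^2}\Big)^{(t-1)/2}H_t(b)\le e^{1/8}H_t(b).
\end{equation}

Define $Y_t=\sum_bG_t(b)\widehat H_t(b)$. Then $Y_0=\theta+z$ and $Y_k=\theta+\widehat Z_v$. By \eqref{eq.adjoint}, $Y_t-Y_{t-1}=\sum_bG_t(b)D_t(b)$, so $(Y_t)$ is a martingale and $\widehat Z_v$ is unbiased. The events $E_t(b,b')$ depend only on the pilot run. Conditioning on it, and using \eqref{eq.cov}, the Cauchy--Schwarz inequality, \eqref{eq.second} and Lemma~\ref{lem.gaps}, we obtain
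\[
\Em\big[(Y_t-Y_{t-1})^2\big]\le\frac{e^{1/4}(\theta+z)^2}{4m^2}\sum_{b,b'}\nu_t(b)\nu_t(b')\,\Pm\big(E_t(b,b')\big)\le\frac{3e^{1/4}(\theta+z)^2}{m^2N}.
\]
Summing over $t$ and using $3e^{1/4}<4$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm.lower}}\label{app.lower}

Again there are three steps.
\begin{enumerate}
\item Lemma~\ref{lem.frame} places many separate blocks inside one rare event, in such a way that blocks of very different probability have the same influence.
\item Lemma~\ref{lem.walk} fills a block with a random walk in a random environment, whose mean endpoint is correlated with the sum of all the environment variables.
\item An algorithm that reads few of these variables cannot reproduce the correlation.
\end{enumerate}
All maps below are nondecreasing maps of $\Z$ to itself. They are extended to $\R$ by $\phi(a,x)=\phi(\lceil a\rceil,x)$, which makes them left-continuous.

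Let $\ell\ge1$ be an integer and let $g$ and $M$ be powers of two. For $1\le l\le\ell$ and $0\le u<g$, \emph{block} $(l,u)$ consists of the integers $(lg+u)M+j$ with $0\le j<M$. We call $j$ the \emph{site}. A \emph{core} is a sequence of monotone steps that map each block into itself and fix all other integers. Let $\mu_{l,u}$ be the expected site after the core, starting from a uniform site of block $(l,u)$. In this subsection and the next, thresholds are indexed from zero.

\begin{lemma}\label{lem.frame}
There are $2\ell+\log_2(gM^2)$ monotone steps, depending only on $\ell$, $g$ and $M$, that can be placed around any core so that the thresholds $\gamma_v=g+v$, $0\le v<g$, have probabilities
\begin{equation}\label{eq.frame}
z_v=2^{-\ell-1}\bigg(\ell+2+\sum_{l=1}^\ell\frac{v+1-\mu_{l,v}/M}{g}\bigg).
\end{equation}
In particular $z_v\ge2^{-\ell}$, and an estimate of $z_v$ with relative error $\eps$ determines $\sum_l\mu_{l,v}$ to within $4\eps\ell gM$.
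\end{lemma}
\begin{proof}
Starting from $0$, use the following steps in order.
\begin{enumerate}
\item Apply $a\mapsto\max\{a,ix\}$ for $i=1,\ldots,\ell$. The result $L$ satisfies $\Pm(L\le l)=2^{l-\ell}$ for $0\le l\le\ell$.
\item Apply $a\mapsto2a+x$ for $\log_2(gM)$ steps. The state is now $(Lg+u)M+j$, with $u$ and $j$ uniform and independent.
\item Apply the core.
\item Apply $a\mapsto\lfloor(a+x)/2\rfloor$ for $\log_2M$ steps. Together these send $a$ to $\lfloor(a+J)/M\rfloor$, with $J$ uniform on $\{0,\ldots,M-1\}$. The state is now $Lg+u+C$ with $C\in\{0,1\}$, and $\Pm(C=1\mid L=l,u)=\mu_{l,u}/M$ for $l\ge1$.
\item Apply $a\mapsto\max\{\min\{a,gi\},\,a-gx\}$ for $i=\ell,\ell-1,\ldots,1$.
\end{enumerate}
On integers, the dual of the map in the last item is $b\mapsto b+gx\,\Ind\{b\ge gi\}$. Applying these duals for $i=1,\ldots,\ell$ takes $\gamma_v$ to $L'g+v$, where $L'-1$ is the number of ones met before the first zero. So $\Pm(L'=l)=2^{-l}$ for $1\le l\le\ell$ and $\Pm(L'=\ell+1)=2^{-\ell}$, and $L'$ is independent of $(L,u,C)$. By \eqref{eq.dual},
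\[
z_v=\Pm(Lg+u+C\le L'g+v).
\]

This event always occurs when $L<L'$, which has probability $(\ell+2)2^{-\ell-1}$. It never occurs when $L>L'$. For each $1\le l\le\ell$ we have $\Pm(L=L'=l)=2^{-\ell-1}$, and then the event occurs exactly when $u<v$, or $u=v$ and $C=0$. This proves \eqref{eq.frame}. The bracket in \eqref{eq.frame} lies between $\ell+2$ and $2\ell+2\le4\ell$, which gives the remaining claims.
\end{proof}

We next define a random core with $T$ steps, independently in each block. For $1\le i<M$, \emph{edge} $i$ joins sites $i-1$ and $i$. It is \emph{active} at step $t$ if $i\equiv t\pmod2$. Each active edge carries an independent \emph{symbol} $\sigma_{t,i}$, equal to $-1$, $0$ or $1$ with probabilities $\frac14$, $\frac12$ and $\frac14$. On input bit $x$, step $t$ sends both endpoints of an active edge $i$ to
\[
i-1\ \text{ if }\sigma_{t,i}=-1,\qquad i-1+x\ \text{ if }\sigma_{t,i}=0,\qquad i\ \text{ if }\sigma_{t,i}=1.
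\]
Sites on no active edge are fixed. Active edges are disjoint, so these maps are nondecreasing, and the answer to any query of a map or its dual is determined by at most one symbol. The dynamics is a discrete relative of the redistribution model of \cite{KMP}.

\begin{lemma}\label{lem.walk}
Suppose that $M^2\ge10T$. For one block, let $\mu$ be the expected final site given the symbols, and let $\Sigma$ be the sum of the symbols. Then
\[
\Var(\mu)\le\frac{2T}M\qquad\text{and}\qquad\Cov(\mu,\Sigma)\ge\frac T{32}.
\]
\end{lemma}
\begin{proof}
Let $p_t$ be the law of the site after $t$ steps given the symbols, with $p_0$ uniform. Let $h_t(j)$ be the expected final site when starting from $j$ after step $t$, averaged over the symbols too. Then $h_T(j)=j$, and $h_{t-1}$ is obtained by averaging $h_t$ over each edge active at step $t$. Put $d_t(i)=h_t(i)-h_t(i-1)$ and $P_{t,i}=p_{t-1}(i-1)+p_{t-1}(i)$. Step $t$ sends the fraction $(1+\sigma_{t,i})/2$ of the mass $P_{t,i}$ to site $i$. Telescoping $\sum_jp_t(j)h_t(j)$ therefore gives
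\begin{equation}\label{eq.expansion}
\mu-\Em\mu=\frac12\sum_{t=1}^T\ \sum_{i\text{ active at }t}\sigma_{t,i}\,P_{t,i}\,d_t(i).
\end{equation}
Here $d_t(i)$ is deterministic and $P_{t,i}$ depends only on earlier symbols, so the terms are orthogonal.

\emph{The masses.} Averaged over the symbols, each step preserves the uniform law. Hence $\Em P_{t,i}=2/M$. Next, $\Em[p_t(j)p_t(j')]$ is the law of a Markov chain of two walkers that share the symbols and use independent bits. At a given step, call the active edges and the fixed sites \emph{cells}. Walkers in different cells move to independent uniform sites of their cells. Walkers on the same active edge take each of the two coinciding positions with probability $3/8$, and each of the two distinct positions with probability $1/8$. So the measure $(1+2\cdot\Ind\{j=j'\})/M^2$ is invariant under every step. It dominates the initial law, and hence the law at all times. This gives $\Em P_{t,i}^2\le8/M^2$.

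\emph{The gradients.} Set $d_t(0)=d_t(M)=0$. We have $d_T(i)=1$ for $1\le i<M$, and
\[
d_{t-1}(i)=\begin{cases}0&\text{if $i$ is active at step $t$,}\\ d_t(i)+\frac12\big(d_t(i-1)+d_t(i+1)\big)&\text{otherwise.}\end{cases}
\]
For $t<T$ the term $d_t(i)$ in the second line vanishes, because $i$ is then active at step $t+1$. By backward induction, $0\le d_t(i)\le2$. The function $\sin(\pi i/M)$ vanishes at $0$ and $M$, and averaging it over the two neighbors of $i$ multiplies it by $\cos(\pi/M)$. A second backward induction shows that, for $i$ active at step $t$,
\[
d_t(i)\ge\cos^{T-t}(\pi/M)\sin(\pi i/M)\ge\Big(1-\frac{\pi^2T}{2M^2}\Big)\sin(\pi i/M)\ge\frac12\sin(\pi i/M).
\]
Since $M\ge4$ is a power of two, at least $M/4$ active edges lie in $[M/4,3M/4]$. On each of them $d_t(i)\ge1/4$.

At most $M/2$ edges are active at each step, and $\Em\sigma_{t,i}^2=1/2$. So \eqref{eq.expansion} gives
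\[
\Var(\mu)\le\frac14\cdot\frac{TM}2\cdot\frac12\cdot\frac8{M^2}\cdot4=\frac{2T}M .
\]
Finally, $\sigma_{t,i}P_{t,i}$ is orthogonal to every symbol other than $\sigma_{t,i}$. Thus
\[
\Cov(\mu,\Sigma)=\frac1{2M}\sum_{t=1}^T\ \sum_{i\text{ active at }t}d_t(i)\ge\frac T{32}.\qedhere
\]
\end{proof}

We now choose the parameters. Let $\ell=\lceil n/8\rceil$ and $T=\lceil k/4\rceil$. Let $g$ be the largest power of two not exceeding $s$, and let $M$ be the largest power of two with
\begin{equation}\label{eq.M}
M^3\le\frac{T}{2^{16}\eps^2g^2\ell}.
\end{equation}
By \eqref{eq.range}, $\eps^2g^2\ell\le2^{-24}k^{-1/2}$, so the right side is at least $256\,T^{3/2}$. Hence $M$ exists and $M^3>32\,T^{3/2}$, which implies $M^2\ge10T$. Also $gM^2\le g^2M^3\le2^{-16}k\,\eps^{-2}$. The system of Lemma~\ref{lem.frame} with the random core therefore has at most
\[
2\ell+T+\log_2(gM^2)\le\Big(\frac k2+3\Big)+\Big(\frac k4+\log_2k-16\Big)\le k
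\]
steps. Pad it with identity maps to $k$ steps, and repeat a threshold to obtain $s$ of them. For every choice of the symbols, $z_v\ge2^{-\ell}\ge2^{-n}$.

Take any algorithm from the definition of $Q(k,n,s,\eps)$. Repeating it a constant number of times and taking medians, we may assume that each estimate fails with probability at most $2^{-46}$. We may also let each query reveal the symbol that determines its answer. Fix $0\le v<g$, and let $Q_v$ be the expected number of distinct symbols that the repeated algorithm reads in the blocks $(1,v),\ldots,(\ell,v)$. Expectations are over both the symbols and the algorithm. With $\Sigma_{l,v}$ the sum of the symbols in block $(l,v)$, put
\[
Y=\sqrt{\frac M{\ell T}}\sum_{l=1}^\ell\big(\mu_{l,v}-\Em\mu_{l,v}\big),\qquad W=\frac1{\sqrt{\ell TM}}\sum_{l=1}^\ell\Sigma_{l,v}.
\]
The blocks are independent, and each symbol is distributed as the average of two independent random signs. Together with Lemma~\ref{lem.walk}, this gives
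\[
\Em Y^2\le2,\qquad \Em W^2\le\frac14,\qquad\Em W^4\le\frac3{16},\qquad\Em[YW]\ge\frac1{32}.
\]
By Lemma~\ref{lem.frame} and \eqref{eq.M}, a successful estimate of $z_v$ gives an estimate of $Y$ with error at most $4\eps g\sqrt{\ell M^3/T}\le1/64$. Let $\widehat Y$ be this estimate clipped to $[-K,K]$, where $K=2^{16}$. Then
\[
|Y-\widehat Y|\le\frac1{64}+|Y|\,\Ind\{|Y|>K\}+2K\,\Ind\{\text{failure}\}.
\]
By the inequalities of H\"older and Chebyshev,
\[
\Em\big[|Y-\widehat Y|\,|W|\big]\le\frac1{128}+\sqrt2\,\Big(\frac3{16}\Big)^{1/4}\Big(\frac2{K^2}\Big)^{1/4}+K\,2^{-23}\le\frac3{128}.
\]
Hence $\Em[\widehat YW]\ge1/128$.

To bound this correlation from above, we use the decision tree argument of O'Donnell and Servedio \cite{OS}. Let $\Sigma^*$ be the sum of the distinct symbols read in the blocks $(1,v),\ldots,(\ell,v)$. Given the algorithm's randomness and everything it has read, the unread symbols still have their original law. So $\Em[\widehat YW]=\Em[\widehat Y\Sigma^*]/\sqrt{\ell TM}$. For the same reason, $\Sigma^*$ is the value at a bounded stopping time of a martingale whose increments have conditional variance $1/2$, and so $\Em[(\Sigma^*)^2]=Q_v/2$. It follows that
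\[
\frac1{128}\le K\sqrt{\frac{Q_v}{\ell TM}},\qquad\text{that is,}\qquad Q_v\ge2^{-46}\,\ell TM .
\]

Summing over $v$, the repeated algorithm makes at least $2^{-46}g\ell TM$ queries on average over the symbols, and hence in expectation for some choice of them. By the maximality of $M$ in \eqref{eq.M}, this is at least an absolute constant times
\[
s\,n\,k\,\Big(\frac k{\eps^2s^2n}\Big)^{1/3}=s^{1/3}\big(k^2n/\eps\big)^{2/3}.
\]
The repetition changed the cost only by a constant factor. \qed

\subsection{Proof of Theorem~\ref{thm.det}}\label{app.det}

The assumption on $\eps$ forces $k\ge56$. Let $\ell=\lceil n/8\rceil$ and $g=1$. Let $T$ be the largest power of two with $T(1+\log_2T)\le k/4$, so that $T$ is of order $k/\ln k$. Let $M$ be the largest power of two with $M\le T/(32\eps)$. Then $M>T/(64\eps)\ge2T^2$.

The core consists of $T$ rounds. In round $r$ and in each block, first apply $j\mapsto\min\{j+2^ix,\,M-1\}$ for $0\le i<\log_2T$. Apart from the truncation, this adds a uniform element $R_r$ of $\{0,\ldots,T-1\}$. Then apply $j\mapsto j+\sigma_{r,j}$, where $\sigma_{r,M-1}=0$ and the other symbols $\sigma_{r,j}\in\{0,1\}$ are chosen separately in each block. All these maps are nondecreasing, and the answer to each query is determined by at most one symbol. With Lemma~\ref{lem.frame}, the number of steps is at most
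\[
2\ell+\frac k4+2\log_2M\le\frac{3k}4+2\log_2k-8\le k,
\]
and we pad with identity maps.

Run the algorithm with all symbols equal to zero. Suppose that it reads $Q_l$ symbols in block $(l,0)$, and let $Q=\sum_lQ_l$. Form a second system by setting every unread symbol with $j<M-1$ to one. The algorithm returns the same value on both systems. If $\mu_l$ and $\mu_l'$ are the two expected final sites in block $(l,0)$, then Lemma~\ref{lem.frame} gives
\begin{equation}\label{eq.close}
\sum_{l=1}^\ell(\mu'_l-\mu_l)\le8\eps\ell M\le\frac{\ell T}4 .
\end{equation}

In one block, drive both cores with the same uniform starting site $J$ and the same bits. By monotonicity, the second walk is never below the first. On the event $\{J<M/2\}$, since $M\ge2T^2$, neither walk is truncated or meets a symbol at site $M-1$. On that event the final difference is therefore $T$ minus the number of read symbols met by the second walk.

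Suppose that $J<M/2$ and that the second walk meets a given symbol $\sigma_{r,j}$. Then $J+R_1+\cdots+R_{r-1}$ lies in $[j-2T+2,\,j]$, which has probability at most $2T/M$. Also $R_r$ takes one value determined by the past, which has conditional probability at most $1/T$. Each read symbol is thus met on this event with probability at most $2/M$, and so
\[
\mu'_l-\mu_l\ge\frac T2-\frac{2Q_l}M .
\]
Summing over $l$ and comparing with \eqref{eq.close} yields $Q\ge\ell TM/8\ge\ell T^2/(512\eps)$. This is at least an absolute constant times $k^2n/(\eps\ln^2k)$. \qed

\end{document}
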